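\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}

\title{On Weak Tail Domination by Unconditional Log-Concave Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\def\Ex{{\mathbf E}}
\def\Pr{{\mathbf P}}
\def\R{{\mathbb R}}
\def\ve{\varepsilon}
\def\cE{{\mathcal E}}
\def\cB{{\mathcal B}}
\def\cF{{\mathcal F}}
\def\cx{\prec_{\mathrm{cx}}}
\def\lap{\prec_{\mathrm{L}}}
\def\st{\prec_{\mathrm{st}}}
\def\sgn{\mathop{\mathrm{sgn}}}

\begin{document}

\maketitle

\begin{abstract}
Let $X=\sum_i v_i\xi_i$, where the sequence $(\xi_i)$ is unconditional and
log-concave, but not necessarily independent. We prove that every symmetric
random vector whose tails are weakly dominated by those of $X$ is a sum of a
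universal number of suitably coupled copies of $X$. For such $X$, weak tail
domination therefore implies strong tail domination for all even subadditive
functionals, convex or not. We also answer Talagrand's convexity problem for
all unconditional log-concave measures.
\end{abstract}

{\bf Introduction.}
We consider the following form of a question that goes back to Oleszkiewicz.

{\bf Problem.} {\em Let $X$ and $Y$ be random vectors such that
$\Pr(|x^*(Y)|\geq t)\leq\Pr(|x^*(X)|\geq t)$ for all continuous linear
functionals $x^*$ and all $t>0$. For which $X$ and $\varphi$ does it follow that
\begin{equation}
\label{goal}
\Pr(\varphi(Y)\geq t)\leq k\,\Pr(\varphi(X)\geq t/k),\qquad t>0,
\end{equation}
with a universal constant $k$?}

Lata{\l}a \cite[Theorem 1]{La} proved an inequality of this form when $\varphi$
is a norm and $X$ satisfies two regularity assumptions. They hold for Gaussian
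vectors, and for series with independent symmetric coefficients whose tails are
log-concave and satisfy the $\Delta_2$ condition. Much more is now known for
convex $\varphi$. Van Handel \cite{vH} showed that weak domination by a Gaussian
vector implies, up to a constant, domination in the convex order, and Zhao
\cite{Zh} extended this to all log-concave vectors. From Zhao's theorem Bednorz
and Martynek \cite{BM} derived (\ref{goal}) for norms of series with independent
symmetric coefficients with arbitrary log-concave tails. This settled the
original question, which concerned Rademacher series.

The convex order does not control nonconvex functionals, such as quasi-norms.
For Gaussian $X$ these are covered by a theorem of Hua, Song and Tudose
\cite{HST}: up to a constant factor, a centered subgaussian vector is a sum of
three standard Gaussian vectors. By the work of Song \cite{So}, this solved the
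convexity problem of Talagrand \cite{Ta}.

We obtain a representation of this kind whenever $X=\sum_iv_i\xi_i$ and the
sequence $(\xi_i)$ is unconditional and log-concave. No independence is assumed.
We show that a symmetric $Y$ as in the Problem can be written as
\[
Y=X_1+\ldots+X_k,
\]
where each $X_j$ has the law of $X$ and $k$ is universal. Thus (\ref{goal})
holds for every even subadditive Borel $\varphi\geq0$ (Theorem \ref{main}), and
the solution of the convexity problem extends to all unconditional log-concave
measures (Corollary \ref{convexity}). An example at the end shows that such
conclusions do not follow formally from comparisons of convex functionals. Our
$k$ is large, and we do not treat log-concave vectors that lack an unconditional
representation.

\medskip

Throughout, $F$ is a separable, completely metrizable real topological vector
space whose dual $F^*$ separates points. It need not be locally convex. The
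coordinates of $x\in\R^n$ are denoted by $x(i)$. Products, absolute values,
roots, minima and inequalities of vectors are taken coordinatewise.

\begin{dfn}
We write $Y\prec_\omega X$ if $\Pr(|x^*(Y)|\geq t)\leq\Pr(|x^*(X)|\geq t)$ for
all $x^*\in F^*$ and $t>0$. For vectors in $\R^n$ we write $Y\lap X$, $Y\cx X$
or $Y\st X$ if $\Ex f(Y)\leq\Ex f(X)$ for, respectively, all
$f=e^{\langle t,\cdot\rangle}$, all convex $f$, or all bounded Borel
coordinatewise nondecreasing $f$.
\end{dfn}

\begin{dfn}
A random vector in $\R^n$ is {\em unconditional} if its law is invariant under
changes of signs of the coordinates. It is {\em strongly log-concave} if it has a
density $e^{-\|x\|_2^2/2}h(x)$ with $h$ log-concave. We say that $Y$ is a
{\em sum of $k$ copies of $X$} if $Y=X_1+\ldots+X_k$ a.s.\ on an extension of the
probability space, where the $X_j$ have the law of $X$ and may be dependent.
\end{dfn}

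Two couplings with a common marginal can be glued along it, conditionally
independently, and we do so without comment. In particular, the numbers of copies
add when vectors are added. By tightness of couplings, being a sum of $k$ copies
is preserved when $X$ and $Y$ converge in law. By Strassen's theorems \cite{St},
$Y\st X$ means that $Y\leq X$ in some coupling, and for integrable vectors
$Y\cx X$ means that $Y=\Ex(X|Y)$ in some coupling.

Strong log-concavity is preserved by translations and, by Pr\'ekopa's theorem, by
normalized sums $N^{-1/2}(Z_1+\ldots+Z_N)$ of independent copies. The
Brascamp--Lieb inequality \cite{BL}, applied to exponential tilts, gives
\begin{equation}
\label{subg}
\Ex e^{\langle t,Z-\Ex Z\rangle}\leq e^{\|t\|_2^2/2}
\quad\mbox{for strongly log-concave }Z.
\end{equation}
We use two recent results on centered integrable vectors in $\R^n$.
\begin{itemize}
\item[(A)] (Zhao \cite{Zh}; proved with this constant in
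\cite[Theorem 1.2]{BM}.) If $Z$ is log-concave, possibly degenerate, and
$Y\lap Z$, then $Y\cx64Z$.
\item[(B)] (\cite[Proposition 3.3]{HST}.) Suppose that $Z$ has a density $p$,
that $Y$ takes finitely many values, and that $Y\cx\theta Z$ for some
$\theta\in(0,1)$. Then there is a coupling with $\Ex(Z|Y)=Y$ in which $Z$, given
$Y=y$, has density $f_yp$ with $f_y$ log-concave.
\end{itemize}

The plan is as follows. We first convert domination in the convex order into
almost sure bounds on all coordinates at once (Propositions \ref{env} and
\ref{dom}). These bounds allow us to split $Y$ into boundedly many unconditional
vectors, and Lemma \ref{sweep} writes each of them as a sum of copies of $X$.

Let $\chi_1,\chi_2,\ldots$ be independent, with density proportional to
$r^2e^{-r^2/2}$ on $(0,\infty)$. Let $W$ be a vector whose coordinates are
independent copies of $\sum_{m\geq1}2^{-m/2}\chi_m$, and let $w$ be the quantile
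function of this sum. The sum is square integrable, and it is smaller than any
given positive number with positive probability. Hence
\begin{equation}
\label{quant}
w(1/N)\to0,\qquad w(1-1/N)/\sqrt N\to0\qquad\mbox{as }N\to\infty.
\end{equation}

\begin{lem}
\label{key}
If $Z$ is strongly log-concave, then $|Z-\Ex Z|\st W$.
\end{lem}

\begin{proof}
Let $V$ have independent coordinates distributed as $\chi_1$. We first show that
$|D|\st V$ whenever $D$ has density $e^{-\|x\|_2^2/2}h(x)$ with $h$ {\em even} and
log-concave. Since $e^{-s^2/2}=\int_{|s|}^\infty re^{-r^2/2}dr$, there is a pair
$(D,R)$ with density
\[
h(x)\prod_i 1_{\{|x(i)|\leq r(i)\}}\,r(i)e^{-r(i)^2/2}.
\]
The density of $R$ with respect to the law of $V$ is proportional to the mean
$H(r)$ of $h$ over the box $\prod_i[-r(i),r(i)]$. Integrating $h$ over all sides
of the box but one leaves an even log-concave function of one variable. Therefore
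$H$ is nonincreasing in each coordinate. By Harris's inequality $R\st V$, and
$|D|\leq R$.

Now let $S_m$ be the average of the first $2^m$ terms of a sequence of independent
copies of $Z$, and put $D_m=S_{m-1}-S_m$. The density of $S_m$ is
$e^{-2^m\|x\|_2^2/2}h_m(x)$ with $h_m$ log-concave. Given
$(S_m,\ldots,S_M)$, the density of $D_m$ is proportional to
\[
e^{-2^m\|x\|_2^2/2}\,h_{m-1}(S_m+x)\,h_{m-1}(S_m-x).
\]
So the first part applies conditionally to $2^{m/2}D_m$, while
$D_{m+1},\ldots,D_M$ are fixed by the conditioning. Replacing
$|D_1|,|D_2|,\ldots$ in turn, we get
\[
|S_0-S_M|\leq\sum_{m\leq M}|D_m|\st\sum_{m\leq M}2^{-m/2}V_m\st W,
\]
where the $V_m$ are independent copies of $V$. It remains to let $M\to\infty$.
\end{proof}

\begin{prop}
\label{env}
Let $Z$ be strongly log-concave, $Y\cx Z$ and $N,q\geq1$. Then $Y$ can be coupled
with copies $Z_{j,l}$ of $Z$, $j\leq q$, $l\leq N$, so that the vectors
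$D_j=\sqrt N\,(\frac1N\sum_{l}Z_{j,l}-Y)$ satisfy, almost surely,\\
i) $\Ex(e^{\langle t,D_j\rangle}|Y)\leq e^{\|t\|_2^2/2}$ for all $t$ and $j$,\\
ii) $\min_{j}|D_j(i)|\leq w(1/q)$ for all $i$,\\
iii) for each $i$, at most one $j$ has $|D_j(i)|>w(1-1/q)$.
\end{prop}

\begin{proof}
We may assume that $\Ex Z=0$. We first construct one family $Z_1,\ldots,Z_N$, and
a copy of $W$ independent of $Y$, such that the corresponding $D$ satisfies i)
and $|D|\leq W$. These properties pass to weak limits. We may therefore replace
$Y$ by $\theta\Ex(Y|\cF)$, where $\theta<1$ and $\cF$ is a finite $\sigma$-field.
Given $Y=y$, draw $Z_1,\ldots,Z_N$ independently from the density provided by
(B). Then $D$ is conditionally centered and strongly log-concave, so
(\ref{subg}) and Lemma \ref{key} apply.

Let $U$ be uniform on $[0,1]^n$ and independent of $Y$, and put
\[
W_j(i)=w\big((U(i)+j/q)\bmod1\big),\qquad j\leq q.
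\]
Each pair $(Y,W_j)$ has the law of $(Y,W)$, so we can glue to it a family with
$|D_j|\leq W_j$. For every $i$, each interval $[r/q,(r+1)/q)$, $0\leq r<q$,
contains exactly one of the $q$ arguments of $w$. This gives ii) and iii).
\end{proof}

Call an unconditional log-concave vector $X$ in $\R^n$ {\em normalized} if it has
a density and the density of each $|X(i)|$ equals $1$ at zero. Any unconditional
log-concave vector becomes normalized after deleting its null coordinates and
rescaling the others. The density $p$ of $|X|$ is log-concave and coordinatewise
nonincreasing on $\R_+^n$.

Let $\cE$ be independent of $X$ and have independent coordinates with density
$e^{-|s|}/2$. We recall a bound of Bobkov and Nazarov \cite{BN}. For $a\geq0$,
log-concavity gives
\[
\Pr(|X|\geq a)\leq\lim_{s\to0+}\Pr(|X|\geq sa)^{1/s}=e^{-\sum_ia(i)}.
\]
So the mixed moments of $|X|$ are at most those of $|\cE|$. Expanding
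$\prod_i\cosh(t(i)X(i))$ we obtain
\begin{equation}
\label{expo}
X\lap\cE.
\end{equation}

\begin{prop}
\label{dom}
There is a universal $q$ with the following property. Let $X$ be a normalized
unconditional log-concave vector, and let $Y\lap X$ take finitely many values.
Then $Y$ can be coupled with copies $(X_j,\cE_j)$ of $(X,\cE)$, $j\leq q$, so that
\[
1+|Y|\leq L_0\max_{j\leq q}\min(|X_j|,|\cE_j|)\quad\mbox{a.s.},\qquad L_0=2^{19}.
\]
\end{prop}

\begin{proof}
Splitting according to the set of coordinates where $|\cE|<|X|$, we see that
$\min(|X|,|\cE|)$ has density
\[
e^{-\sum_ix(i)}\int_{\R_+^n}p\big(x+(s-1)_+\big)\,ds.
\]
Hence $G=(2\min(|X|,|\cE|))^{1/2}$ has density
\[
e^{-\|u\|_2^2/2}\prod_iu(i)\int_{\R_+^n}p\big(u^2/2+(s-1)_+\big)\,ds,
\qquad u\geq0.
\]
Since $p$ is log-concave and nonincreasing, the integrand is log-concave in
$(u,s)$. By Pr\'ekopa's theorem $G$ is strongly log-concave.

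The Cauchy--Schwarz inequality and (\ref{expo}) give $(Y,Y)\lap2(X,\cE)$. By (A)
and (B) there is a coupling in which $(X,\cE)$, given $Y$, is log-concave with mean
$(Y,Y)/256$. A real log-concave variable $\zeta$ with mean $m$ and variance
$\sigma^2$ satisfies $\Pr(|\zeta|<|m|/32)\leq1/4$. For $\sigma\leq|m|/4$ this
follows from Chebyshev's inequality, and otherwise from the standard bound
$1/\sigma$ on its density. Thus, for each $i$, we have
$G(i)\geq|Y(i)|^{1/2}/64$ with conditional probability at least $1/2$, and
$\Ex(G|Y)\geq|Y|^{1/2}/128$. The normalization gives
$\Pr(G(i)^2\leq1/2)\leq1/2$, so $\Ex G\geq1/128$. Consequently
\[
Y':=\tfrac12\big(\Ex(G|Y)+\Ex G\big)\geq(1+|Y|)^{1/2}/256,\qquad Y'\cx G.
\]

Choose $q$ with $w(1/q)\leq1/512$. Proposition \ref{env} with $N=1$ yields copies
$G_j$ of $G$ such that
\[
\max_{j\leq q}G_j\geq Y'-1/512\geq(1+|Y|)^{1/2}/512.
\]
Square this inequality and glue a copy of $(X,\cE)$ to each $G_j$.
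\end{proof}

The next lemma is the source of the copies of $X$ in the final representation.

\begin{lem}
\label{sweep}
Let $X$ be a normalized unconditional log-concave vector. If $T$ is unconditional
and $|T|\st|X|$, then $T$ is a sum of $32$ copies of $X$.
\end{lem}

\begin{proof}
For $s>0$ let $d(s)$ be the largest integer power of $2$ not exceeding $s$. Let
$V$ be uniform on $[-1,1]^n$ and independent of $X$. We first show that
$Vd(|X|)$ is a sum of $8$ copies of $X$.

Given $R>0$ and $u\in(0,1]$, put $R_0=R$ and $R_{m+1}=R_m-ud(R_m)/2$. Then
$R_m/2\leq R_{m+1}\leq(1-u/4)R_m$. Interchange, by translations, the two halves of
each interval $(R_{m+1},R_m]$. This defines a measure preserving map
$s\mapsto s'$ of $(0,R]$. On the $m$th interval $|s'-s|=ud(R_m)/4$, and $d(s)$
equals $d(R_m)$ or $d(R_m)/2$. So
\begin{equation}
\label{move}
ud(s)=c(s'-s)\quad\mbox{for some }c\in\{\pm2,\pm4\}.
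\end{equation}

Take a uniform point $(x,h)$ of the set $\{x>0,\ 0<h<p(x)\}$, so that $x$ has the
law of $|X|$, and take an independent $U$ uniform on $(0,1]^n$. The sections of
this set in the direction of $x(i)$ are intervals starting at $0$. For
$i=1,\ldots,n$ in turn, apply the above map with $u=U(i)$ to the $i$th coordinate,
within the current section. Every step preserves the uniform measure, so the final
vector $x'$ also has the law of $|X|$. Each coordinate moves only once. By
(\ref{move}) there are random sign vectors $\sigma_1,\ldots,\sigma_4$ with
$Ud(x)=\sum_l\sigma_l(x'-x)$. Multiplying by an independent uniform sign vector
$\ve$, we get
\[
\ve Ud(x)=\sum_{l=1}^4(\ve\sigma_lx'-\ve\sigma_lx),
\]
which is a sum of $8$ copies of $X$.

Next, if $0\leq a\leq2r$, then a symmetric variable with values $\pm a$ is a sum
of four variables uniform on $[-r,r]$. Indeed, let $\theta$ be uniform on the
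sphere $S^2$, so that $\langle b,\theta\rangle$ is uniform on
$[-\|b\|_2,\|b\|_2]$. A symmetric sign is the sum of $\theta(1)$ and
$\sgn\theta(1)-\theta(1)$, both uniform on $[-1,1]$, and a vector of length $a$ in
$\R^3$ is a sum of two vectors of length $r$.

Couple $|T|\leq|X|\leq2d(|X|)$, with the signs of $T$ independent of
$(|T|,|X|)$. Given this pair, apply the last observation independently in each
coordinate. It shows that $T$ is a sum of four copies of $Vd(|X|)$.
\end{proof}

To remove the large coordinates of $Y$ we use signed measures. The idea of
averaging a signed product kernel over a spread measure is due to Li \cite{Li},
who covered a spread random set by two product samples. We need a two-sided
approximation in place of a cover, and use four samples. The passage from sets to
couplings by taking many independent copies is also known; cf.\ \cite{vH,So}.

\begin{lem}
\label{kernel}
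For integers $b(i)\geq0$ let $\mu_i$ be the probability on
$\Omega_i=\{-b(i),\ldots,b(i)\}$ with $\mu_i(x)$ proportional to $2^{-|x|}$. Put
$\Omega=\prod_{i\leq n}\Omega_i$ and $\mu=\bigotimes_i\mu_i$. Suppose that a random
vector $A$ in $\Omega$ satisfies
\begin{equation}
\label{spread}
\Pr\big(A(i)=a(i)\mbox{ whenever }a(i)\neq0\big)\leq2^{-20\|a\|_1}
\quad\mbox{for all }a\in\Omega.
\end{equation}
Then $A$ can be coupled with $Q_1,\ldots,Q_4$, each of law $\mu$, so that
$\|A-\sum_lQ_l\|_\infty\leq2$ a.s.
\end{lem}

\begin{proof}
Fix a coordinate $i$. Put $J(x,y)=\frac14\min(\mu_i(x),\mu_i(y))$ if $|x-y|=1$ and
$J(x,y)=0$ if $|x-y|>1$. Choose the diagonal so that both marginals of $J$ are
$\mu_i$. The matrix $J$ is diagonally dominant, hence positive semidefinite. With
$\nabla f(x)=f(x)-f(x-\sgn x)$ and norms in $L^2(\mu_i)$, we have
\[
\|f\|^2-\int f\otimes f\,dJ=\tfrac14\|\nabla f\|^2,\qquad
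\|f-f(0)\|^2\leq\frac{\|\nabla f\|^2}{(1-2^{-1/2})^{2}}\leq12\|\nabla f\|^2.
\]
The second estimate is Young's convolution inequality on each half-line. So $J$ is
diagonal in an orthonormal basis $e_0=1,e_1,\ldots$ of $L^2(\mu_i)$, with entry $1$
at $e_0$ and all other entries in $[0,47/48]$.

For $0<a\leq b(i)$ let
\[
Z_a=\sum_{r=0}^a\delta_{(r,r-a)}-\sum_{r=1}^a\delta_{(r,r-a-1)},
\]
and let $Z_{-a}$ be its reflection in the origin. For $a\neq0$ both marginals of
$Z_a$ equal $\delta_0$, and $|x-y-a|\leq1$ on its support. Define
\[
K_0=J\otimes J,\qquad
K_a=J\otimes Z_a+Z_a\otimes J-Z_a\otimes\delta_{(0,0)}\quad(a\neq0).
\]
All four marginals of each $K_a$ equal $\mu_i$, and
$|x_1-x_2+x_3-x_4-a|\leq2$ on its support. Put $\Delta_0=K_0$ and
$\Delta_a=K_a-K_0$ for $a\neq0$.

For a signed measure $\nu$, let $[\nu]$ be the array of absolute values
$|\int e_{\alpha_1}\otimes e_{\alpha_2}\otimes\cdots\,d\nu|$, regarded as a
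multilinear form on $\ell_2$. The form $[J]$ has norm $1$. By Parseval's identity,
the Hilbert--Schmidt norms of $[\delta_{(0,0)}]$ and $[Z_a]$ are at most $3$ and
$\sqrt{2|a|+1}/\mu_i(a)\leq3\cdot4^{|a|}$. Hence $[\Delta_a]$ has norm at most
$16\cdot4^{|a|}$.

Let $\phi_1,\ldots,\phi_4$ be nonnegative unit vectors and
$s_l^2=1-\phi_l(0)^2$. Then $[J](\phi_1,\phi_2)\leq1-(s_1^2+s_2^2)/96$, and so
\[
[\Delta_0](\phi_1,\ldots,\phi_4)\leq1-\frac1{192}\sum_ls_l^2.
\]
For $a\neq0$ the marginals of $\Delta_a$ vanish, so each nonzero entry of
$[\Delta_a]$ has at least two nonzero indices. Therefore
\[
[\Delta_a](\phi_1,\ldots,\phi_4)\leq16\cdot4^{|a|}\sum_{j<l}s_js_l
\leq24\cdot4^{|a|}\sum_ls_l^2.
\]
Since $24\sum_{a\neq0}2^{-18|a|}<1/192$, the form
$M_i=\sum_a2^{-20|a|}[\Delta_a]$ has norm at most $1$. The entries of the $M_i$
are nonnegative, so, summing over one coordinate at a time, we see that
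$\bigotimes_iM_i$ also has norm at most $1$.

For $B\subset\Omega$ consider the signed measure on $\Omega^4$
\begin{align*}
\nu&=\Ex\Big(1_{\{A\in B\}}\bigotimes_iK_{A(i)}\Big)\\
&=\sum_{a\in\Omega}\Pr\big(A\in B,\ A(i)=a(i)\mbox{ whenever }a(i)\neq0\big)
\bigotimes_i\Delta_{a(i)}.
\end{align*}
Its total mass is $\Pr(A\in B)$. By (\ref{spread}), in the product basis
$[\nu]\leq\bigotimes_iM_i$ entrywise. Thus
$|\int f_1\otimes\cdots\otimes f_4\,d\nu|\leq\prod_l\|f_l\|_{L^2(\mu)}$. Replacing
the constant functions by indicators one at a time, we get
\[
\nu(B_1\times\cdots\times B_4)\geq\Pr(A\in B)-\sum_l\sqrt{1-\mu(B_l)}.
\]
If the right side is positive, there are $a\in B$ and $x_l\in B_l$ with
\begin{equation}
\label{close}
\|x_1-x_2+x_3-x_4-a\|_\infty\leq2.
\end{equation}

A vector made of $N$ independent copies of $A$ satisfies (\ref{spread}) in
$\Omega^N$. Apply the above to it, taking for $B$ and $B_l$ the sequences whose
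empirical distributions are within $\delta$ of the law of $A$ and of $\mu$,
respectively. For large $N$ the law of large numbers gives five sequences whose
joint empirical distribution is supported on the set (\ref{close}) and has
marginals within $\delta$ of the required ones. Let $\delta\to0$, pass to a
convergent subsequence, and use the symmetry of $\mu$.
\end{proof}

The error left by Lemma \ref{kernel} will belong, after scaling, to the class
$\cB$ of vectors $Y$ in $\R^n$ such that
\[
\|Y\|_\infty\leq1\ \mbox{ a.s.},\qquad
\Ex e^{\langle t,Y\rangle}\leq e^{\|t\|_2^2/2}\ \mbox{ for all }t.
\]
We treat this class by feeding a smaller remainder back into the same statement.
Hu, Wang and Wu \cite{HWW} use such an absorption for the convex order. Here the
number of summands must stay bounded as well, and we achieve this by arranging
that the terms to be merged are independent.

\begin{prop}
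\label{cube}
There is a universal $L_1$ such that every $Y\in\cB$ is a sum of at most $L_1$
unconditional vectors with values in $[-L_1,L_1]^n$.
\end{prop}

\begin{proof}
Let $\Gamma$ be a standard Gaussian vector conditioned on $[-1,1]^n$. It is
strongly log-concave and $\Ex|\Gamma(i)|\geq1/3$. Separating the coordinates with
$|t(i)|>2$, we have for $Y\in\cB$
\[
\log\Ex e^{\langle t,Y\rangle}\leq\sum_i\min\big(t(i)^2/2,|t(i)|\big)
\leq\sum_i\log\cosh(2t(i))\leq\log\Ex e^{6\langle t,\Gamma\rangle}.
\]
By (A), $Y/L\cx\Gamma$ with $L=384$.

Apply Proposition \ref{env} to $Y/L$ with $q=N$, and list the resulting $m=N^2$
copies as $\Gamma_1,\ldots,\Gamma_m$. Put
\[
R=4L\Big(Y-\frac Lm\sum_{j=1}^m\Gamma_j\Big)=-\frac{4L^2}{N^{3/2}}\sum_{j=1}^ND_j.
\]
We always have $|D_j|\leq2\sqrt N$. So iii), i) and convexity give
\[
\|R\|_\infty\leq4L^2\Big(\frac2N+\frac{w(1-1/N)}{\sqrt N}\Big),\qquad
\Ex e^{\langle t,R\rangle}\leq e^{8L^4\|t\|_2^2/N}.
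\]
By (\ref{quant}) we can fix a universal $N$ for which $R\in\cB$. Now apply
Proposition \ref{env} to $R/L$, with both parameters equal to $1$. Glue the new
copy $\Gamma_0$ along $R$ and put $Z=(R/L-\Gamma_0)/2$. Then
\begin{equation}
\label{step}
Y=\frac Lm\sum_{j=1}^m\Gamma_j+\frac14\Gamma_0+\frac12Z,
\end{equation}
and the conditional law of $Z$ given $\cF=\sigma(Y,\Gamma_1,\ldots,\Gamma_m)$
belongs to $\cB$ almost surely.

With independent copies $\Gamma^{(r)}$ of $\Gamma$, let $\tau$, $\tau_0$ and
$\tau_*$ be the laws of
\[
\frac Lm\sum_{r\geq0}2^{-r}\Gamma^{(r)},\qquad
\frac14\sum_{r\geq0}4^{-r}\Gamma^{(r)},\qquad
\frac18\sum_{r\geq0}4^{-r}\Gamma^{(r)}.
\]
They are unconditional and universally bounded. Call $\delta\geq0$
{\em admissible} if every $Y\in\cB$ can be coupled with $T_1,\ldots,T_m$ of law
$\tau$, $T_0$ of law $\tau_0$ and $T_*$ of law $\tau_*$, so that
\[
T_*\mbox{ is independent of }Y,\qquad
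\Big\|Y-T_*-\sum_{j=0}^mT_j\Big\|_\infty\leq\delta\ \mbox{ a.s.}
\]
Some finite $\delta$ is admissible. We claim that if $\delta$ is admissible, then
so is $\delta/2$. By compactness $0$ is then admissible, which is what we need.

Apply the admissibility of $\delta$ to $Z$, conditionally on $\cF$. The coupling
can be chosen to depend measurably on the conditional law, since a continuous
surjection between compact metric spaces has a Borel right inverse. The resulting
vectors $T_0,\ldots,T_m$ are each independent of $\cF$. The vector $T_*$ is
independent of $(\cF,Z)$, and hence, by (\ref{step}), of $\Gamma_0$. Therefore
\[
T_j'=\frac Lm\Gamma_j+\frac12T_j\quad(1\leq j\leq m),\qquad
T_0'=\frac14\Gamma_0+\frac12T_*,\qquad T_*'=\frac12T_0
\]
have laws $\tau$, $\tau_0$ and $\tau_*$, and $T_*'$ is independent of $Y$. By
(\ref{step}) their sum is within $\delta/2$ of $Y$.
\end{proof}

\begin{prop}
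\label{finite}
There is a universal $k_0$ such that, if $X$ is unconditional and log-concave in
$\R^n$ and $Y\lap X$, then $Y$ is a sum of $k_0$ copies of $X$.
\end{prop}

\begin{proof}
We may assume that $X$ is normalized. Approximating $Y$ by conditional
expectations, we may also assume that it takes finitely many values. Take
$(X_j,\cE_j)$, $j\leq q$, from Proposition \ref{dom}. Assign each coordinate to
the first $j$ at which the maximum there is attained. This splits $Y$ into vectors
$Y_1,\ldots,Y_q$ with disjoint supports and
$|Y_j|\leq L_0\min(|X_j|,|\cE_j|)$.

Round $Y_j/(20L_0)$ towards zero to an integer vector $A_j$. Then
\[
|A_j|\leq b_j:=\lfloor|X_j|\rfloor,\qquad 20|A_j|\leq|\cE_j|.
\]
Since $\cE_j$ is independent of $b_j$, condition (\ref{spread}) holds for $A_j$
conditionally on $b_j$. Apply Lemma \ref{kernel} for each value of $b_j$. We obtain
unconditional vectors $Q_{j,1},\ldots,Q_{j,4}$ with $|Q_{j,l}|\leq|X_j|$ such that
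\[
R:=Y-20L_0\sum_{j,l}Q_{j,l}\quad\mbox{satisfies}\quad
\|R\|_\infty\leq20L_0(2q+1).
\]
By Lemma \ref{sweep}, each $Q_{j,l}$ is a sum of $32$ copies of $X$.

Below, $c$ and $C$ denote positive universal constants. For $\|t\|_\infty\leq1/2$,
the Laplace transforms of $Y$ and of each $Q_{j,l}$ are at most $e^{C\|t\|_2^2}$.
This follows from (\ref{expo}) and from the form of the measures $\mu_i$. By
H\"older's inequality, the same kind of bound holds for $R$ when
$\|t\|_\infty\leq c$. For general $t$, the coordinates with $|t(i)|>c$ contribute
at most $\|R\|_\infty\|t\|_2^2/c$ to $\langle t,R\rangle$. Hence $R/C\in\cB$ for a
universal integer $C$.

By Proposition \ref{cube} it remains to represent an unconditional vector $T$ with
$\|T\|_\infty\leq1$. Proposition \ref{dom}, applied to the zero vector, gives
copies $X_1',\ldots,X_q'$ of $X$ with $L_0\max_j|X_j'|\geq1$. Take this family
independent of $T$ and split the coordinates as before. Then $T/L_0=\sum_jT_j$,
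where $T_j$ is unconditional and $|T_j|\leq|X_j'|$. Lemma \ref{sweep} finishes the
proof.
\end{proof}

\begin{thm}
\label{main}
There is a universal integer $k$ with the following property. Let
$X=\sum_iv_i\xi_i$ converge in probability in $F$, where $v_i\in F$ and
$(\xi_1,\ldots,\xi_n)$ is unconditional and log-concave for every $n$. Let
$Y\prec_\omega X$.\\
i) If $Y$ is symmetric, then it is a sum of $k$ copies of $X$.\\
ii) For every Borel $\varphi\colon F\to[0,\infty]$ with $\varphi(-x)=\varphi(x)$
and $\varphi(x+y)\leq\varphi(x)+\varphi(y)$,
\[
\Pr(\varphi(Y)\geq t)\leq k\,\Pr(\varphi(X)\geq t/k)\quad\mbox{for all }t>0.
\]
\end{thm}

We pass to the coefficients by conditional expectation, as in
\cite[Section 3.3]{BM}.

\begin{proof}
Part ii) follows from i) and the union bound, after multiplying $Y$ by an
independent symmetric sign. So let $Y$ be symmetric, and put $k=64k_0$.

Let $P\colon F\to\R^d$ be continuous and linear, and let
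$S_n=\sum_{i\leq n}v_i\xi_i$. The vector $PX$ is symmetric and log-concave, as a
limit of such vectors. By unconditionality $PS_n$ is an average of two copies of
$PX$. So $(PS_n)$ is bounded in $L^2$ and converges to $PX$ in $L^1$.

Weak tail domination and symmetry give $PY\lap PX$. By (A), we can couple $PY$
with the sequence $(\xi_i)$ so that $PY=64\Ex(PX|PY)$. Put
$\eta_i=\Ex(\xi_i|PY)$. By Jensen's inequality
$(\eta_1,\ldots,\eta_n)\lap(\xi_1,\ldots,\xi_n)$. Proposition \ref{finite} shows
that $\Ex(PS_n|PY)=\sum_{i\leq n}\eta_iPv_i$ is a sum of $k_0$ copies of $PS_n$.
Letting $n\to\infty$, we find that $PY$ is a sum of $k$ copies of $PX$.

By the Lindel\"of property, some sequence $(x_l^*)\subset F^*$ separates the
points of $F$. The couplings of $Y$ with $k$ copies $X_j$ of $X$ form a weakly
compact set. Those satisfying $x_l^*(Y-\sum_jX_j)=0$ a.s.\ for $l\leq d$ form a
closed subset, which is nonempty by the above. These subsets decrease with $d$,
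and any coupling in their intersection proves i).
\end{proof}

\begin{rem}
\label{mom}
For symmetric $Y$ the proof uses only the comparison of even moments. Thus, if
$D$ is a positive integer and
\[
\|x^*(Y)\|_{2m}\leq D\|x^*(X)\|_{2m}\quad\mbox{for all }x^*\in F^*,\ m\geq1,
\]
then $Y$ is a sum of $kD$ copies of $X$. Conversely, every sum of $D$ copies
satisfies these inequalities. So weak moments determine the least number of
summands up to a universal factor.
\end{rem}

For the Gaussian measure, representations as sums lead to large convex sets; see
\cite{So}, and Talagrand's duality argument in \cite{HST}. Duality works here too.

\begin{cor}
\label{convexity}
Let $\mu$ be a probability on $\R^n$ with an unconditional log-concave density.
For every compact $A$, the $k_0$-fold sum $A+\ldots+A$ contains a convex set $K$
with $1-\mu(K)\leq k_0(1-\mu(A))$.
\end{cor}

\begin{proof}
Let $X$ have law $\mu$, let $A'$ denote the sum, and assume that
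$\delta:=k_0(1-\mu(A))<1$. Let $(y_l)$ be dense in the open set $\R^n\setminus A'$,
and fix $m$. Consider functions $\pi_1,\ldots,\pi_m\geq0$ with $\sum_l\pi_l\leq1$.
They form a convex weak$^*$ compact subset of $L^\infty(\mu)^m$.

Suppose that $\Ex\pi_l(X)(X-y_l)=0$ for all $l$. Given $X$, put $Y=y_l$ with
probability $\pi_l(X)$, and $Y=X$ otherwise. Then $Y\cx X$, so Proposition
\ref{finite} gives $\sum_l\Ex\pi_l(X)\leq\Pr(Y\notin A')\leq\delta$. Hence
\[
\sup_\pi\inf_{u_1,\ldots,u_m\in\R^n}
\sum_l\Ex\pi_l(X)\big(1+\langle u_l,X-y_l\rangle\big)\leq\delta.
\]
By the minimax theorem there are $u_l$ with
$\Ex\max_l(1+\langle u_l,X-y_l\rangle)_+\leq\delta+1/m$. The convex set
$K_m=\{x\colon\max_l\langle u_l,x-y_l\rangle<0\}$ omits $y_1,\ldots,y_m$ and has
measure at least $1-\delta-1/m$.

Along a subsequence the closures of $K_m$ converge, in the sense of Kuratowski, to
a closed convex set $K$ with $\mu(K)\geq1-\delta$. Each interior point of $K$ lies
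in all but finitely many $K_m$ of this subsequence. So the interior of $K$ contains
no $y_l$, and $K\subset A'$.
\end{proof}

Here are some situations to which Theorem \ref{main} applies. By an $r$-norm,
$0<r\leq1$, we mean a quasi-norm whose $r$th power is subadditive. Every
quasi-norm is equivalent to an $r$-norm for some $r$.

\medskip

1. Let $X$ be a linear image of a vector uniform on an arbitrary unconditional
convex body. For every $r$-norm and every $Y\prec_\omega X$,
\[
\Pr(\|Y\|\geq t)\leq k\,\Pr(\|X\|\geq k^{-1/r}t).
\]
Neither $Y$ nor the quasi-norm has to be unconditional.

\medskip

2. A centered Gaussian vector in a separable Banach space is a series with
independent Gaussian coefficients. In this case part i) gives the representation
of \cite{HST}, with more summands.

\medskip

3. Let $X=\sum_iv_i\xi_i$ be a finite sum with independent symmetric coefficients
with log-concave tails, for instance a Rademacher sum. Part i) may fail, since
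half of a random sign is not a sum of signs. Nevertheless, for every continuous
$r$-norm and every $Y\prec_\omega X$,
\begin{equation}
\label{rad}
\Pr(\|Y\|>C_rt)\leq8k\,\Pr(\|X\|>t),
\end{equation}
where $C_r$ depends only on $r$. Indeed, by \cite[Lemma 2.1]{BM} there are
independent symmetric log-concave $\eta_i$ with $|\eta_i|\st|\xi_i|$ and
$\|\xi_i\|_{2m}\leq\sqrt3\|\eta_i\|_{2m}$. Expanding even powers and using Remark
\ref{mom}, we see that $Y$, multiplied by an independent sign, is a sum of $2k$
copies of $\sum_iv_i\eta_i$. It remains to apply, conditionally on the absolute
values of the coefficients, the following form of the contraction principle.

Let $\varphi=\|\cdot\|^r$, let $S=\sum_i\ve_ix_i$ be a Rademacher sum, and suppose
that $\rho=\Pr(\varphi(S)>s)\leq1/4$. By L\'evy's reflection argument, the partial
sums in any order satisfy $\Pr(\max_j\varphi(S_j)>2s)\leq2\rho$. In particular
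$\varphi(x_i)\leq2s$. Stopping at the first passage of the levels $4s,8s,\ldots$
gives $\Pr(\varphi(S)>4ms)\leq(2\rho)^m$. Any $a_i\in[-1,1]$ has the form
$\sum_{m\geq1}\pm2^{-m}$, so
\[
\Pr\Big(\varphi\Big(\sum_ia_i\ve_ix_i\Big)>4s\sum_{m\geq1}m2^{-mr}\Big)
\leq\sum_{m\geq1}(2\rho)^m\leq4\rho.
\]
The bound $4\rho$ is trivial for $\rho>1/4$, and (\ref{rad}) follows.

\medskip

Our last example shows that log-concavity cannot be dropped from Theorem
\ref{main}, even if one assumes in addition the convex order and the domination of
the tails of all norms.

\medskip

{\bf Example.}
Let $X$ be uniform on $\{\pm e_1,\ldots,\pm e_n\}\subset\R^n$, so that $X$ is
unconditional. Let $Y$ take each of the values $\pm\frac1n\sum_ie_i$ with
probability $1/(2n)$, and the value $0$ otherwise. By Jensen's inequality
$Y\cx X$. For every seminorm and every $t>0$,
\[
\Pr(\|Y\|\geq t)\leq\tfrac1n1_{\{\max_i\|e_i\|\geq t\}}\leq\Pr(\|X\|\geq t),
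\]
and in particular $Y\prec_\omega X$. But in $\ell_r^n$ with $r<1$ we have
$\|X\|_r=1$ a.s., while $\|Y\|_r=n^{1/r-1}$ with probability $1/n$. So
(\ref{goal}) fails for $\varphi=\|\cdot\|_r^r$ as soon as $n^{1-r}>k$.

\begin{thebibliography}{99}

\bibitem{BM} W.~Bednorz and R.~Martynek, {\em Weak domination and convex order for
Rademacher series}, arXiv:2612.36381.

\bibitem{BN} S.~G.~Bobkov and F.~L.~Nazarov, {\em On convex bodies and log-concave
probability measures with unconditional basis}, Lecture Notes in Math. 1807,
Springer, 2003, 53--69.

\bibitem{BL} H.~J.~Brascamp and E.~H.~Lieb, {\em On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems}, J. Funct. Anal. 22 (1976),
366--389.

\bibitem{vH} R.~van Handel, {\em On the subgaussian comparison theorem},
arXiv:2512.18588.

\bibitem{HWW} X.~Hu, H.~Wang and X.~Wu, {\em Majorizing measures for canonical
processes with log-concave tails}, arXiv:2609.13959.

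\bibitem{HST} D.~Hua, A.~Song and S.~Tudose, {\em On Talagrand's convexity
conjecture}, arXiv:2605.10908.

\bibitem{La} R.~Lata{\l}a, {\em On weak tail domination of random vectors}, Bull.
Pol. Acad. Sci. Math. 57 (2009), 75--80; arXiv:0711.1477.

\bibitem{Li} C.~Li, {\em On $p$-spread measures}, arXiv:2609.08967.

\bibitem{So} A.~Song, {\em Sum of Gaussian vectors and large sets},
arXiv:2602.22342.

\bibitem{St} V.~Strassen, {\em The existence of probability measures with given
marginals}, Ann. Math. Statist. 36 (1965), 423--439.

\bibitem{Ta} M.~Talagrand, {\em Are all sets of positive measure essentially
convex?}, Oper. Theory Adv. Appl. 77, Birkh\"auser, 1995, 295--310.

\bibitem{Zh} G.~Zhao, {\em Lata{\l}a's Sudakov minoration conjecture and the convex
hull problem for log-concave vectors}, preprint, 2026, aiXiv:2612.07099.

\end{thebibliography}

\end{document}
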